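# Concentration of Correlated Data in Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep encoding circuit drives the average encoded state to the maximally mixed state when the input features are independent Gaussians. We ask how much correlation the features need in order to escape this effect, and we determine the answer exactly. Consider $n$ qubits, $D$ layers of $U3$ gates with arbitrary entanglers, and Gaussian data whose covariance has at most $\kappa D$ eigenvalues below a constant $\sigma^2$. We prove that, as $D$ grows, the largest possible divergence of the average encoded state from the maximally mixed state converges to the integer $\min\{n,\lfloor\kappa\rfloor\}$. Each surviving bit thus costs $D$ dimensions of the data. For $\kappa<1$ the decay is exponential. We also treat data in which every feature has variance at least $\sigma^2$ given the earlier features, and likewise given the later ones. For small $\sigma$, the worst-case depth needed to reach relative entropy $\epsilon$ is $\Theta(\sigma^{-6}\log(n/\epsilon))$, so correlations change the decay rate from $\sigma^2$ to $\sigma^6$. As applications, we bound the loss of quantum classifiers and find the exact asymptotic limit of state discrimination on such data.

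## 1 Introduction

A variational quantum algorithm usually reads a classical vector by using its entries as rotation angles in a parameterized quantum circuit (PQC). On a narrow device, a long vector requires a deep circuit. Li, Ye, Zhao and Wang [1] showed that this depth has a price. For independent Gaussian features of variance at least $\sigma^2$, the average encoded state $\bar\rho$ and the maximally mixed state $\mathbb 1=I/2^n$ satisfy

$$D_2(\bar\rho\|\mathbb 1)\le\log\big(1+(2^n-1)e^{-D\sigma^2}\big).\tag{1}$$

Their proof averages each gate separately, which requires independence. Their experiments nevertheless show concentration on MNIST, whose pixels are correlated. Some assumption is necessary, since a feature can undo the rotation made by another. This leads to our question: *how degenerate must the data be for information to survive a deep encoding?*

We obtain the following results for Gaussian data with arbitrary means and correlations.

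- We prove a staircase law. Asymptotically, $m$ bits can survive in the average state if and only if $mD$ principal components of the data are allowed to have vanishing variance (Theorem 3).
- We bound the divergence explicitly, at every width and depth, by the errors of forward and backward linear prediction of the features (Theorem 1). The resulting rate $\sigma^6$ and the logarithmic dependence of the depth on $n$ are optimal (Proposition 2).
- We derive the corresponding limits on classification and state discrimination (Propositions 5 and 6).

**Related Work.** The closest results are [1] and its extension to arbitrary unitaries between layers by Wang, Tao and Wu [2]. Both assume independent features. The authors of [2] examine dependent data experimentally and point out that strong correlations may remove the effect. By conditioning, (1) extends to covariances $\Sigma\succeq\sigma^2I$, but this extension becomes vacuous once one eigenvalue vanishes. We know of no earlier threshold for degenerate covariances.

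Refs. [3, 4] study concentration of kernel values, which is a different quantity. Entropy loss at logarithmic depth is well known for independent noise [5]. Ref. [6] treats correlated Gaussian angle noise, for the fidelity of Clifford circuits with independent Pauli twirling.

Our proofs borrow several ideas. Splitting the data into two independent sources is inspired by randomness extraction [7, 8], and our forward–backward chain resembles the state spaces of stochastic realization theory [9]. The entropy estimate uses results of Gao and Rouzé [10] and Virosztek [11]. We invert a noise channel as in error cancellation [12].

### 1.1 Background

**Quantum Divergence.** Let $S$ be the von Neumann entropy and let $\log=\log_2$. We use

$$D_1(\rho\|\mathbb 1)=n-S(\rho),\qquad D_2(\rho\|\mathbb 1)=\log(2^n\operatorname{Tr}\rho^2),\qquad D_\infty(\rho\|\mathbb 1)=\log(2^n\|\rho\|_\infty).$$

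Here $D_1$ is the relative entropy, and $D_1\le D_2\le D_\infty$.

**Parameterized Quantum Circuit.** The circuit starts in $\rho_0=|0\rangle\langle0|^{\otimes n}$ and has $D$ layers. Each layer applies an arbitrary data-independent unitary, called an *entangler*, followed by a gate $U3=R_zR_yR_z$ on each qubit, where $R_P(\theta)=e^{-i\theta P/2}$.

We number the $N=3nD$ angles $x_1,\dots,x_N$ by layer, then by qubit, then by order of application. Rotation $t$ acts on qubit $j(t)$. We call $t$ a *joint* if rotations $t$ and $t+1$ belong to the same $U3$ gate, so each gate has two joints. The output state is $\rho(\boldsymbol x)$, and $\bar\rho=\mathbb E[\rho(\boldsymbol x)]$.

**Correlated Gaussian Data.** We take $\boldsymbol x\sim\mathcal N(\boldsymbol\mu,\Sigma)$, where $\Sigma$ may be singular. The forward and backward *innovation variances* are

$$a_t=\operatorname{Var}(x_t\mid x_{<t}),\qquad b_t=\operatorname{Var}(x_t\mid x_{>t}).$$

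They depend only on $\Sigma$, and $\prod_ta_t=\prod_tb_t=\det\Sigma$.

## 2 Main Results

### 2.1 A Warm-up Case

We begin with data that cannot be predicted perfectly in either direction. For a joint $t$, put

$$f_t=1-e^{-a_t/2},\qquad g_t=1-e^{-b_{t+1}/2},\qquad \Delta_t=\tfrac1{32}f_tg_t\max\{f_t,g_t\}.$$

Assign to each gate the larger $\Delta_t$ of its two joints. Let $\delta_d$ be the smallest value assigned to a gate of layer $d$.

**Theorem 1.** *For all $n,D,\boldsymbol\mu,\Sigma$ and all entanglers,*

$$D_2(\bar\rho\|\mathbb 1)\le\log\Big(1+(2^n-1)\prod_{d=1}^D(1-\delta_d)\Big),\qquad D_1(\bar\rho\|\mathbb 1)\le n\prod_{d=1}^D\Big(1+\frac{\delta_d}{16}\Big)^{-1}.$$

*In particular, if all $a_t,b_t\ge\sigma^2$ with $\sigma\le1$, then $D_1(\bar\rho\|\mathbb 1)\le ne^{-c\sigma^6D}$ for an absolute constant $c>0$.*

No decay of correlations is assumed. The effect comes from non-commutativity. In a circuit of $R_y$ gates alone, angles of the form $u_d-u_{d-1}$ with independent $u_d$ telescope, and the state does not concentrate.

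**Sketch of Proof.** Write $\boldsymbol x=\boldsymbol\mu+\boldsymbol x'+\boldsymbol x''$ with independent Gaussian halves. After rotation $t$, condition the state on the past of $\boldsymbol x'$ and the future of $\boldsymbol x''$. At a joint, we learn $x'_t$ and then forget $x''_{t+1}$. The purity lost in this step controls the commutator of the two rotations applied to the state. A $3\times3$ calculation bounds this commutator from below. Appendices A and B give the details.

The exponent $6$ cannot be improved.

**Proposition 2.** *For all $n,D$ and $0<\sigma\le1/7$, there are Gaussian data with all $a_t,b_t\ge\sigma^2$ such that, with trivial entanglers,*

$$D_1(\bar\rho\|\mathbb 1)\ge\tfrac n6(1-6\sigma^6)^{2D}.$$

For $\sigma\le1/7$ and $\epsilon\le1/10$, the depth that guarantees $D_1\le\epsilon$ on this class is therefore $\Theta(\sigma^{-6}\log(n/\epsilon))$. The proof is in Appendix C.

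### 2.2 General Case

We now assume only a condition on the eigenvalues of $\Sigma$. Its eigenvectors are arbitrary.

**Theorem 3 (Staircase Law).** *Fix $n\ge1$, $\sigma>0$ and $\kappa\ge0$. Let $\mathcal C_D$ be the set of all choices of entanglers, mean and covariance at depth $D$ such that at most $\kappa D$ eigenvalues of $\Sigma$ are smaller than $\sigma^2$. Then, for $\alpha\in\{1,2,\infty\}$,*

$$\lim_{D\to\infty}\ \sup_{\mathcal C_D}D_\alpha(\bar\rho\|\mathbb 1)=\min\{n,\lfloor\kappa\rfloor\}.\tag{2}$$

*If $\kappa<1$, there is $c=c(n,\sigma,\kappa)>0$ such that the supremum is at most $e^{-cD}$ for all large $D$.*

The lower bound in (2) is elementary. Set every $R_y$ angle on $m=\min\{n,\lfloor\kappa\rfloor\}$ chosen qubits to zero, and let all other angles be independent with variance $\sigma^2$. This creates $mD$ zero eigenvalues. With trivial or CZ entanglers, the chosen qubits stay in $|0\rangle$, so $D_1\ge m$.

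The theorem says that no correlations and no entanglers do better than this. For example, $0.99D$ linear constraints protect nothing, and $1.99D$ protect at most one bit. On one qubit, concentration is forced once the effective dimension of the data exceeds any fixed fraction above $2/3$ of the number of features.

Theorem 1 explains the count. If $\Sigma$ has corank $k$, then exactly $2k$ innovation variances vanish, and it takes two of them to disable a gate. It does not prove Theorem 3, because the remaining innovation variances may be arbitrarily small even when $\Sigma$ is a projection. In Appendix D we add a little independent noise, prove a loss much larger than the variance of that noise, and then remove the noise.

**Corollary 3.1.** *Let $\boldsymbol x-\boldsymbol\mu$ be a segment of a fixed stationary Gaussian process with bounded spectral density $s$, normalized so that unit white noise has $s=1$. For fixed $n$, $\bar\rho$ converges to $\mathbb 1$ exponentially in $D$ whenever $s$ vanishes on less than a fraction $1/(3n)$ of the frequencies. If $\ln s$ is integrable, Theorem 1 applies with $a_t,b_t\ge\exp\big(\frac1{2\pi}\int_0^{2\pi}\ln s\big)$.*

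*Proof.* Choose $\sigma>0$ so that $\{s\le\sigma^2\}$ has relative measure below $1/(3n)$. By Szegő's theorem [13], the empirical eigenvalue distribution of $\Sigma$ converges to the distribution of $s$. Hence Theorem 3 applies with some $\kappa<1$. The last claim is the Kolmogorov–Szegő formula for the one-step prediction error [13]. ∎

The first statement includes processes with a spectral gap, whose future is determined by their infinite past.

## 3 Applications in Quantum Supervised Learning

**Definition 4 (Data Set).** There are $K$ equally likely classes. Class $i$ has law $\mathcal N(\boldsymbol\mu_i,\Sigma_i)$, and each $\Sigma_i$ has at most $\kappa D$ eigenvalues below $\sigma^2$. Its average encoded state is $\bar\rho_i$. The numbers $n,\sigma,\kappa,K$ are fixed.

### 3.1 In the Scenario of Quantum Classification

As in [1], a classifier computes the scores $s_l(\boldsymbol x)=\operatorname{Tr}[H_lU(\boldsymbol\theta)\rho(\boldsymbol x)U(\boldsymbol\theta)^\dagger]$ for non-identity Pauli strings $H_l$. Its loss on class $i$ is $\ln\sum_le^{s_l}-s_i$.

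**Proposition 5.** *If $\kappa<1$, there is $c>0$ such that, for all large $D$, the expected loss of every network $U(\boldsymbol\theta)$ is at least $\ln K-e^{-cD}$.*

*Proof.* On class $i$ we have $|\mathbb E s_l|\le\|\bar\rho_i-\mathbb 1\|_1$. The loss is convex in the scores, so its mean is at least $\ln K-2\|\bar\rho_i-\mathbb 1\|_1$. Apply Theorem 3 and Pinsker's inequality. ∎

### 3.2 In the Scenario of Quantum State Discrimination

Let $p_{\rm succ}=\max\frac1K\sum_i\operatorname{Tr}[E_i\bar\rho_i]$, where the maximum is over POVMs $\{E_i\}$.

**Proposition 6.** *Let $m=\min\{n,\lfloor\kappa\rfloor\}$. As $D\to\infty$, the supremum of $p_{\rm succ}$ over entanglers and data sets as in Definition 4 converges to $\min\{1,2^m/K\}$.*

*Proof.* Theorem 3 gives $\bar\rho_i\preceq(1+o(1))2^{m-n}I$, so $p_{\rm succ}\le(1+o(1))2^m/K$. Conversely, use the example after Theorem 3 and set the first $R_y$ angle of each chosen qubit to $0$ or $\pi$ according to the class. This makes $\min\{K,2^m\}$ classes mutually orthogonal. ∎

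## 4 Discussion

Concentration survives arbitrary Gaussian correlations until the data lose one dimension per layer. Beyond that point, the largest amount of surviving information grows in whole bits. Our upper bounds also hold, by convexity, for mixtures of admissible Gaussians.

Theorem 3 is proved at fixed width, and its constant $c$ comes from a compactness argument and is not explicit. A quantitative version for growing $n$ remains open. Like (1), our results concern average states. They limit expected losses and single-copy measurements, and they do not bound the accuracy attainable with many copies of each input.

---

# Supplementary Material

## A The Two-Source Chain

Let $\mathcal R_t(\theta)$ be conjugation by rotation $t$ with angle $\theta$. Let $\mathcal U_t(\theta)$ be the same map, preceded by the entangler if $t$ begins a layer. Let $\mathcal E_j$ replace qubit $j$ by $I/2$, and let $\mathcal X_j(h)=(h+X_jhX_j)/2$. Both $\mathcal E_j$ and $\mathcal X_j$ are orthogonal projections for the Hilbert–Schmidt norm $\|\cdot\|_2$. For a random matrix, we write $\|h\|^2=\mathbb E\|h\|_2^2$.

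**Lemma S1.** *Let $u,v$ be independent Gaussians with arbitrary means and variances $a,b$. Put $f=1-e^{-a}$ and $g=1-e^{-b}$. Let $C=R_z(u)R_y(v)-R_y(v)R_z(u)$, with the rotations acting on Bloch vectors. Then*

$$\mathbb E\,C^\top C\succeq\tfrac14fg\max\{f,g\}\,I,\qquad \mathbb E\,C^\top C\succeq\tfrac1{16}fg\,(I-e_xe_x^\top).$$

*Proof.* We may assume $f,g>0$. Multiplying out gives $Ck=\operatorname{diag}(1,-1,-1)(\omega\times k)$, where

$$\omega=\big(\sin u\sin v,\ -(1-\cos u)\sin v,\ \sin u\,(1-\cos v)\big).\tag{S1}$$

Thus $\mathbb E\,C^\top C=(\operatorname{Tr}\Omega)I-\Omega$ with $\Omega=\mathbb E\,\omega\omega^\top$. This expression is monotone in $\Omega$.

For an angle $\phi$, put $\bar c=\mathbb E\cos(u-\phi)$, so that $\bar c^2\le e^{-a}$. The Gaussian characteristic function gives

$$\operatorname{Var}\cos(u-\phi)=\tfrac f2(1+e^{-a}-2\bar c^2)\ge\tfrac f2(1-\bar c^2)\ge\tfrac{f^2}2.\tag{S2}$$

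Also $\mathbb E\sin^2v\ge g/2$. Hence the $(x,y)$ block of $\Omega$ is at least $(f^2g/4)I$. Likewise, the $(x,z)$ block is at least $(fg^2/4)I$. By interlacing, the second largest eigenvalue of $\Omega$ is at least the larger of these two constants. This proves the first bound.

For the second, we use $f\le1-\bar c^2$ and (S2) to get

$$\sin^2\phi\le1-\bar c^2+2|\bar c-\cos\phi|\le2(1-\bar c^2)+\frac{(\bar c-\cos\phi)^2}f\le\frac4f\,\mathbb E\big(\cos(u-\phi)-\cos\phi\big)^2.$$

Dividing by $\sin^2\phi$ gives $\mathbb E\big(\sin u-\cot\phi\,(1-\cos u)\big)^2\ge f/4$. So $\sin u$ has squared $L^2$ distance at least $f/4$ from the span of $1-\cos u$. The same holds for $v$ with $g/4$.

Given $r\in\mathbb R^3$, project $\omega\cdot r$ orthogonally to $1-\cos u$ in the first variable and to $1-\cos v$ in the second. Only the term $r_x\sin u\sin v$ survives. Therefore $\mathbb E(\omega\cdot r)^2\ge r_x^2fg/16$, that is, $\Omega\succeq\frac{fg}{16}e_xe_x^\top$. ∎

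Now let $\boldsymbol x=\boldsymbol\mu+\boldsymbol x'+\boldsymbol x''$ with independent centered Gaussians $\boldsymbol x',\boldsymbol x''$. Let $\mathcal F_t$ be the sigma-field generated by $(x'_{\le t},x''_{>t})$. For an $\mathcal F_{t-1}$-measurable random matrix $h$, define

$$T_th=\mathbb E[\mathcal U_t(x_t)h\mid\mathcal F_t].$$

This is an isometry followed by an orthogonal projection, so

$$\|h\|^2-\|T_th\|^2=\|\mathcal U_t(x_t)h-T_th\|^2.\tag{S3}$$

If $\psi$ is a function of $(x'_{<t},\boldsymbol x'')$, independence gives $\mathbb E[\psi\mid x'_{\le t},x''_{\ge t}]=\mathbb E[\psi\mid\mathcal F_{t-1}]$. Hence $\mathbb E[\mathcal U_t(x_t)\psi\mid\mathcal F_t]=T_t\,\mathbb E[\psi\mid\mathcal F_{t-1}]$. By induction,

$$\mathbb E[T_N\cdots T_1\rho_0]=\mathbb E[\mathcal U_N(x_N)\cdots\mathcal U_1(x_1)\rho_0].\tag{S4}$$

The same induction allows a fixed linear map, or an $\mathcal F_t$-measurable scalar factor, to be inserted after step $t$ on both sides.

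**Lemma S2.** *Let $t$ be a joint on qubit $j$. Define $f,g$ as in Lemma S1 from $a=\operatorname{Var}(x'_t\mid x'_{<t})$ and $b=\operatorname{Var}(x''_{t+1}\mid x''_{>t+1})$, and put $\Delta=fg\max\{f,g\}/32$. For any square-integrable $\mathcal F_{t-1}$-measurable $h_{t-1}$, the matrices $h_t=T_th_{t-1}$ and $h_{t+1}=T_{t+1}h_t$ satisfy*

$$\|h_t\|^2-\|h_{t+1}\|^2\ge\Delta\,\|(1-\mathcal E_j)h_t\|^2,\tag{S5}$$

$$\|h_t\|^2-\|h_{t+1}\|^2\ge\tfrac{fg}{128}\,\|(1-\mathcal X_j)h_t\|^2.\tag{S6}$$

*If $h_{t-1}$ takes values in quantum states, then also*

$$\mathbb E S(h_{t+1})-\mathbb E S(h_t)\ge\tfrac{\Delta}{16}\,\mathbb E D_1(h_t\|\mathcal E_jh_t).\tag{S7}$$

*Proof.* Condition on $(x'_{<t},x''_{>t+1})$. Then $\xi=x'_t$ and $\zeta=x''_{t+1}$ are independent Gaussians with variances $a,b$. Write $\mathcal A=\mathcal R_t$ and $\mathcal B=\mathcal R_{t+1}$.

Angles about a common axis add, so $h_t=\mathcal A(\xi)h(\zeta)$ for some $h$ that does not depend on $\xi$. Put $p(\xi,\zeta)=\mathcal B(\zeta)\mathcal A(\xi)h(\zeta)$ and $q(\xi)=\mathbb E_\zeta\,p(\xi,\zeta)$. Then $h_{t+1}=\mathcal B(\mu_{t+1}+x'_{t+1})q(\xi)$, and the loss of squared norm is $\lambda=\mathbb E\|p-q\|_2^2$.

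Take independent copies $\tilde\xi,\tilde\zeta$, and set $u=\tilde\xi-\xi$ and $v=\zeta-\tilde\zeta$. Consider the three matrices

$$\mathcal A(-\xi)\mathcal B(v)\mathcal A(\xi)h(\zeta),\qquad h(\tilde\zeta),\qquad \mathcal A(-\tilde\xi)\mathcal B(v)\mathcal A(\tilde\xi)h(\zeta).\tag{S8}$$

A unitary conjugation carries the first two to $p(\xi,\zeta)$ and $p(\xi,\tilde\zeta)$, so their mean squared distance is $2\lambda$. The same holds for the last two. The map $\mathcal A(\tilde\xi)$ carries the outer two to

$$k_1=\mathcal A(u)\mathcal B(v)h_t,\qquad k_2=\mathcal B(v)\mathcal A(u)h_t.$$

Hence $\mathbb E\|k_1-k_2\|_2^2\le8\lambda$.

Given $(\xi,\zeta)$, the matrix $h_t$ is fixed, while $u,v$ are independent Gaussians with variances $a,b$. Expand $h_t$ in Pauli matrices on qubit $j$. The commutator annihilates the identity component. On the other three it acts as $\pm C$, with $u,v$ exchanged at the second joint of a gate. The matrix inequalities of Lemma S1 remain valid for vectors with entries in a Hilbert space, and they give (S5) and (S6).

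For (S7) we work in nats. Define

$$J(\rho,\rho')=S\big(\tfrac{\rho+\rho'}2\big)-\tfrac{S(\rho)+S(\rho')}2,\qquad \|Y\|_\tau^2=\int_0^\infty\operatorname{Tr}\big[Y(\tau+r)^{-1}Y(\tau+r)^{-1}\big]\,dr.$$

The second expression is the Hessian of $-S$ at $\tau$, on the support of $\tau$. We use three known facts:

- $\sqrt J$ is a metric [11].
- $D_1(\rho\|\tau)\le\|\rho-\tau\|_\tau^2$ [10, Sec. 2.3].
- If $\rho\preceq c\tau$, then $\|Y\|_\tau^2\le c\|Y\|_\rho^2$ [10, Sec. 2.3].

The entropy gain is $\lambda'=\mathbb E D_1(p\|q)$. For any state $q$ we have $J(\rho,\rho')\le\frac12D_1(\rho\|q)+\frac12D_1(\rho'\|q)$. So each adjacent pair in (S8) has $\mathbb EJ\le\lambda'$, and the triangle inequality gives $\mathbb EJ(k_1,k_2)\le4\lambda'$.

Let $\tau=\mathcal E_jh_t=\mathcal E_jk_1=\mathcal E_jk_2$. Since $\mathcal E_j$ averages four Pauli conjugations, $k_1,k_2\preceq4\tau$. Along the segment from $k_1$ to $k_2$, the second derivative of $-S$ is thus at least $\|k_1-k_2\|_\tau^2/4$. It follows that $J(k_1,k_2)\ge\|k_1-k_2\|_\tau^2/32$.

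Because $\tau$ is trivial on qubit $j$, the Pauli components on that qubit are orthogonal for $\|\cdot\|_\tau$ and carry the same Hilbert norm. Lemma S1 therefore gives

$$\mathbb E_{u,v}\|k_1-k_2\|_\tau^2\ge8\Delta\|h_t-\tau\|_\tau^2\ge8\Delta\,D_1(h_t\|\tau).$$

Combining these bounds proves (S7). ∎

## B Proof of Theorem 1

Take $\boldsymbol x',\boldsymbol x''\sim\mathcal N(0,\Sigma/2)$ and $h_t=T_t\cdots T_1\rho_0$. Each $h_t$ is a random state, and $\mathbb Eh_N=\bar\rho$. Fix a layer $d$, and let $t_j$ be the joint with the larger $\Delta_t$ on qubit $j$.

**The bound on $D_2$.** After the entangler of this layer, decompose $h-\mathbb 1$ according to the supports of Pauli strings. These sectors are orthogonal, and the steps of the layer preserve them. In a sector whose support contains $j$, inequality (S5) at $t_j$ multiplies the squared norm by at most $1-\delta_d$. Every other step is a contraction. Therefore

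$$\|\bar\rho-\mathbb 1\|_2^2\le\|h_N-\mathbb 1\|^2\le(1-2^{-n})\prod_d(1-\delta_d),$$

which is the first claim.

**The bound on $D_1$.** Let $I_j(t)$ be $j$ minus the expected entropy of the first $j$ qubits of $h_t$, with $I_0=0$. By concavity, $I_j(t)$ is non-increasing within a layer, and $I_n(t)$ is non-increasing throughout. Tracing out the qubits after $j$ gives

$$\mathbb ED_1(h_{t_j}\|\mathcal E_jh_{t_j})\ge I_j(t_j)-I_{j-1}(t_j)\ge I_j(t_j)-I_{j-1}(t_{j-1}).$$

Summing (S7) over $j$, we see that $I_n$ decreases by at least $\frac{\delta_d}{16}I_n(t_n)$ during the layer. Since $I_n(t_n)$ is at least the value at the end of the layer, the layer divides $I_n$ by at least $1+\delta_d/16$. Finally, $I_n(0)=n$, and $D_1(\bar\rho\|\mathbb 1)\le I_n(N)$ by concavity. ∎

## C Proof of Proposition 2

Treat the qubits independently and identically. In the first layer, take independent angles with variance $\sigma^2$ and means $0,\pi/2,0$. The average Bloch vector becomes $e^{-\sigma^2}e_x$.

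Let the subsequent $z$ angles be $u_i-u_{i-1}$ and the subsequent $y$ angles be $v_i-v_{i-1}$, for $i\ge1$. Here all $u_i,v_i$ are fresh independent $\mathcal N(0,\sigma^2)$ variables. Each angle contains one variable absent from the earlier angles and one absent from the later angles. Hence $a_t,b_t\ge\sigma^2$.

Track the mean Bloch vector conditioned on the most recent pair $(u,v)$, as an element of $L^2(\mathbb R^2;\mathbb R^3)$ with the Gaussian measure. A $z$ rotation acts by the orthogonal projection

$$(P_z\psi)(u,v)=R_z(u)\,\mathbb E_{\tilde u}\big[R_z(-\tilde u)\psi(\tilde u,v)\big].$$

A $y$ rotation acts by the analogous projection $P_y$. With $T=P_zP_yP_z$, we have $0\preceq T\preceq1$, and the final expectation of $X$ is $e^{-\sigma^2}\langle e_x,T^{D-1}e_x\rangle$.

The unit vector $\psi=R_z(u)R_y(v)e_x$ lies in the range of $P_z$, and $R_y(v)R_z(u)e_x$ lies in the range of $P_y$. By (S1),

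$$\langle\psi,(1-T)\psi\rangle=\|(1-P_y)\psi\|^2\le\mathbb E|\omega\times e_x|^2\le\tfrac14\mathbb E(u^4v^2+u^2v^4)=\tfrac32\sigma^6.$$

Let $Q$ be the spectral projection of $T$ onto $[1-6\sigma^6,1]$. Then $\|(1-Q)\psi\|\le1/2$. Also $\|\psi-e_x\|^2=2(1-e^{-\sigma^2})\le2\sigma^2$. Thus $\|(1-Q)e_x\|\le1/2+\sqrt2/7<1/\sqrt2$, and

$$\langle X\rangle\ge\tfrac12e^{-\sigma^2}(1-6\sigma^6)^D.$$

Additivity and Pinsker's inequality give $D_1\ge n\langle X\rangle^2/(2\ln2)$. The claim follows because $e^{-2/49}/(8\ln2)>1/6$. ∎

## D Proof of Theorem 3

The lower bound was proved in Sec. 2.2. For the upper bound we may assume $m=\lfloor\kappa\rfloor<n$ and $\sigma\le1$. We must show that $\|\bar\rho\|_\infty\le2^{m-n}+o(1)$, and that $\|\bar\rho-\mathbb 1\|_2$ decays exponentially when $m=0$.

We have $\Sigma\succeq\sigma^2\Pi$ for a projection $\Pi$ of corank $k\le\kappa D$. The data law is thus a mixture of Gaussians with covariance $\sigma^2\Pi$. By convexity, we may assume $\Sigma=\sigma^2\Pi$.

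Take any sequence of such instances with $D\to\infty$. It suffices to prove the two claims along a subsequence. Indeed, if either uniform claim failed, some sequence would violate it along every subsequence.

**Outline of Proof.** Step 1 shows that, after adding noise, many layers have at most $m$ ineffective gates. The cubic estimate (S5) is too weak for this count, so we use (S6), which misses the $X$ direction. Steps 2 and 3 show that earlier joints usually supply that direction. Steps 4 and 5 bound a generating function and remove the noise. Step 6 concludes.

Choose $\varepsilon\in(0,1/4)$ with $\kappa\le(m+1)(1-2\varepsilon)(1-\varepsilon)$. Put $L=\lceil4^{n+1}/\varepsilon\rceil$ and $\ell=3nL$. Cut the circuit into $W=\lfloor D/L\rfloor$ *windows* of $L$ layers, followed by fewer than $L$ leftover layers. A subscript $w$ restricts a vector or matrix to the coordinates of window $w$.

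Fix $\gamma\in(0,1)$. We will choose a large $M$, then a small $\eta$, and finally let $D\to\infty$.

### 1) Counting active layers

Let $\Lambda=(1-\eta)\Pi+\eta I$. Its forward and backward innovation variances lie in $[\eta,1]$, and we write them as $\eta^{\alpha_t}$ and $\eta^{\beta_t}$. Since $\det\Lambda=\eta^k$, we have $\sum_t\alpha_t=\sum_t\beta_t=k$.

Call a joint *active* if $\alpha_t+\beta_{t+1}\le1-2\varepsilon$. Call a gate active if it has an active joint. Call a layer active if at most $m$ of its gates are inactive.

An inactive gate uses more than $2(1-2\varepsilon)$ of the total $2k$, so at most $k/(1-2\varepsilon)$ gates are inactive. Hence at least $\varepsilon D$ layers are active.

Call a window *rich* if it contains more than $4^n$ active layers. The number $W_r$ of rich windows satisfies $\varepsilon LW\le LW_r+4^nW+L$. For large $D$, this gives $W_r\ge\varepsilon W/2$.

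### 2) Recovering the missing direction

Consider one window with angles $y\in\mathbb R^\ell$. Let $\mathcal U_{\le t}(y)$ be its evolution through rotation $t$, and let $\mathcal J$ be a set of its joints.

We say that $y\in G_M(\mathcal J)$ if every $A\subseteq\mathcal J$ has a subset $A_0$ with $|A_0|\le4^n$ such that

$$\|(1-\mathcal E_{j(t)})\mathcal U_{\le t}(\tilde y)h\|_2^2<M\sum_{s\in A,\ s<t}\|(1-\mathcal X_{j(s)})\mathcal U_{\le s}(\tilde y)h\|_2^2+\gamma\|h\|_2^2\tag{S9}$$

for all $t\in A\setminus A_0$, all $h\ne0$ and all $|\tilde y-y|\le2/M$. These sets increase with $M$. Membership is an open condition jointly in $y$ and the entanglers, because (S9) is a strict inequality on a compact set of pairs $(\tilde y,h/\|h\|_2)$.

**Lemma S3.** *Let $y$ be Gaussian with $\operatorname{Var}(y_t\mid y_{<t})>0$ for all $t\in\mathcal J$. Almost surely, $y\in G_M(\mathcal J)$ for all large $M$.*

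*Proof.* Fix one of the finitely many sets $A\subseteq\mathcal J$. For $t\in A$, put

$$O_t=\mathcal U_{\le t}(y)^{-1}(X_{j(t)})=\cos(y_t)P_t+\sin(y_t)Q_t.$$

Up to sign, $P_t,Q_t$ are two distinct Pauli matrices on qubit $j(t)$, pulled back through everything that precedes rotation $t$. They depend only on $y_{<t}$, as does $\mathcal S_t=\operatorname{span}\{O_s:s\in A,\ s<t\}$.

Unless both $P_t$ and $Q_t$ lie in $\mathcal S_t$, we have $O_t\in\mathcal S_t$ for at most one value of $y_t$ modulo $\pi$. This has conditional probability zero. Let $A_0=\{t\in A:O_t\notin\mathcal S_t\}$. Counting dimensions gives $|A_0|\le4^n$, and almost surely $P_t,Q_t\in\mathcal S_t$ for every $t\in A\setminus A_0$.

Fix such a $t$, and suppose the sum in (S9) vanishes at $\tilde y=y$. Then $h$ commutes with every $O_s$ in the sum, and hence with $P_t$ and $Q_t$. The evolved matrix is therefore trivial on qubit $j(t)$, and the left side vanishes too. By compactness of the unit sphere, (S9) holds at $y$ for some $M$. It then holds on a neighborhood of $y$, and we enlarge $M$ until this neighborhood contains the required ball. ∎

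### 3) Choosing useful windows

The *type* of a window consists of its entanglers, its means $\mu_w$ modulo $2\pi$, and the matrix $0\preceq\Pi_w\preceq I$. Types form a compact metric space. Pass to a subsequence along which the empirical distribution of types converges weakly to some $\nu$. This subsequence does not depend on $\gamma$.

Put $\sigma_0^2=\sigma^2-2\eta^\varepsilon(1-\eta)$, which is positive for small $\eta$, and let $\boldsymbol y\sim\mathcal N(\boldsymbol\mu,\sigma_0^2\Pi)$. Call a type $(M,\eta)$-*fine* if there is a set $\mathcal J$ of joints such that:

1. each joint outside $\mathcal J$ has forward innovation variance less than $\eta^{1-2\varepsilon}$ under $\Lambda_w$;
2. $\Pr[y_w\in G_M(\mathcal J)]>1-\varepsilon/32$.

The fine types form an open set. For the first condition this follows from continuity. For the second, write $y_w=\mu_w+\sigma_0\Pi_w^{1/2}g$ with a standard Gaussian $g$, and apply Fatou's lemma.

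Every type is fine once $M$ is large enough and $\eta$ is small enough. To see this, let $\mathcal J$ consist of the joints with positive forward innovation variance under $\Pi_w$. For a joint $t\notin\mathcal J$, there is $r\in\ker\Pi_w$ supported on indices $\le t$ with $r_t=1$. The innovation variance under $\Lambda_w$ is then at most $r^\top\Lambda_wr=\eta|r|^2$, which gives the first condition. Lemma S3 gives the second for some $M$ when $\sigma_0=\sigma$. By Fatou's lemma it persists for small $\eta$, and by monotonicity for larger $M$.

Hence the $\nu$-measure of the fine types tends to $1$ as $M\to\infty$ and $\eta\to0$ jointly. Fix $M$ so that this measure exceeds $1-\varepsilon/32$ for all small $\eta$. For each such $\eta$, openness and weak convergence show that at least $(1-\varepsilon/32)W$ windows are fine when $D$ is large.

For each fine window, fix a set $\mathcal J$ as above. *It contains every active joint of that window*, since conditioning on earlier windows can only reduce an innovation variance.

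Put $\varphi_w=\min\{1,M\operatorname{dist}(y_w,G_M(\mathcal J))\}$ for fine windows, and $\varphi_w=1$ for the others. The sum $\sum_w\varphi_w$ has mean at most $\varepsilon W/16$ and is $M\sqrt W$-Lipschitz in $\boldsymbol y$. The covariance of $\boldsymbol y$ is at most $I$, so Gaussian concentration gives

$$\Pr\Big[\sum_w\varphi_w\ge\varepsilon W/4\Big]\le e^{-\varepsilon^2W/(128M^2)}.\tag{S10}$$

Fix $\boldsymbol y$ outside this event. Call a window *useful* if it is rich and $\varphi_w<1$. The number $W'$ of useful windows is at least $\varepsilon W/4$.

In a useful window, let $A$ be the set of active joints. Then (S9) holds for all $|\tilde y-y_w|\le1/M$ with a single exceptional set $A_0$. Since the window is rich, we can choose an active layer that contains no joint of $A_0$. Let $\mathcal P_w$ be the product of the $\mathcal E_j$ over the active gates of that layer. It depolarizes at least $n-m$ qubits.

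### 4) A bound for one window

For $z\in\mathbb C$, insert the map $\mathcal P_w+z(1-\mathcal P_w)$ at the end of each chosen layer. Let $F(z)$ be the output of this modified circuit, averaged over the angles $\mathcal N(\boldsymbol y,2\eta^\varepsilon(1-\eta)\Pi)$. It is a matrix polynomial with $\|F(z)\|_2\le1$ for $|z|\le1$. At $z=1$ the insertions are trivial, and averaging $F(1)$ over $\boldsymbol y$ gives $\bar\rho$.

We use the chain of Appendix A with mean $\boldsymbol y$ and $\boldsymbol x',\boldsymbol x''\sim\mathcal N(0,\eta^\varepsilon\Lambda)$. Its angles carry an excess covariance $2\eta^{1+\varepsilon}I$, which Step 5 removes. At an active joint $s$ we have $ab\ge\eta$ and $a,b\le1$, so $fg\ge\eta/4$. Thus (S6) gives

$$\|h_s\|^2-\|h_{s+1}\|^2\ge\tfrac\eta{512}\|(1-\mathcal X_{j(s)})h_s\|^2.\tag{S11}$$

Let $\mathcal F_w^{\rm in}$ be the sigma-field of the chain at the entrance of window $w$. Let $\chi_w$ be the indicator of the event

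$$\Pr\big[\,|x'_w+x''_w|>1/M\ \big|\ \mathcal F_w^{\rm in}\big]\le\gamma.$$

Consider a useful window and an $\mathcal F_w^{\rm in}$-measurable input $h$ with $h=\chi_wh$. Run the chain to the last rotation $t_*$ of the chosen layer, and put $\lambda=\|h\|^2-\|h_{t_*}\|^2$. Let $H_t=\mathcal U_{\le t}(x_w)h$. By (S3) and Cauchy–Schwarz, $\|H_t-h_t\|^2\le\ell\lambda$ for $t\le t_*$. Together with (S11), this gives

$$\sum_{s\in A,\ s<t_*}\|(1-\mathcal X_{j(s)})H_s\|^2\le(1024/\eta+2\ell^2)\lambda.$$

The projection $1-\mathcal P_w$ is at most the sum of the corresponding projections $1-\mathcal E_j$. Also, $\|(1-\mathcal E_j)H_t\|_2$ is constant within a layer. On the event $|x'_w+x''_w|\le1/M$, apply (S9) at one active joint of each active gate in the chosen layer. The complementary event contributes at most $\gamma\|h\|^2$, since $h=\chi_wh$. We obtain

$$\|(1-\mathcal P_w)H_{t_*}\|^2\le nM(1024/\eta+2\ell^2)\lambda+(n+1)\gamma\|h\|^2.$$

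With $C_0=2\ell+2nM(1024+2\ell^2)$, it follows that

$$\|(1-\mathcal P_w)h_{t_*}\|^2\le C_0\lambda/\eta+4n\gamma\|h\|^2.$$

Set $\delta=\eta/(4C_0)$. For $|z|\le e^\delta$ we have $|z|^2-1\le4\delta$, so

$$\big\|\big(\mathcal P_w+z(1-\mathcal P_w)\big)h_{t_*}\big\|^2\le\|h\|^2-\lambda+4\delta\|(1-\mathcal P_w)h_{t_*}\|^2\le(1+16n\gamma\delta)\|h\|^2.\tag{S12}$$

The remaining steps of the window are contractions.

### 5) Removing the noise and combining the windows

In this step, $o(\cdot)$ refers to $\eta\to0$, uniformly in $D$ and $\boldsymbol y$. Note that $\delta$ is a fixed multiple of $\eta$.

Averaging the excess noise produces, after each rotation, a self-adjoint dephasing map with eigenvalues $1$ and $e^{-\eta^{1+\varepsilon}}$. Insert the inverses of these maps into the chain. By (S4), the chain now computes $F(z)$ exactly.

The inverses change the operator of a window by $O(\ell\eta^{1+\varepsilon})=o(\delta)$ in norm. By (S12), for $|z|\le e^\delta$ the resulting operator $\mathcal T_w(z)$ satisfies

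$$\|\mathcal T_w(z)\chi_w\|\le e^{(8n\gamma+o(1))\delta},\qquad \|\mathcal T_w(z)\|\le e^{2\delta}.\tag{S13}$$

These bounds also hold for windows that are not useful, since they contain no $z$.

Call a window *bad* if $\chi_w=0$. We show that bad windows are rare. Let $\zeta_w=\mathbb E[x'_w+x''_w\mid\mathcal F_w^{\rm in}]$. The concatenation of these vectors is $\boldsymbol x'-\boldsymbol e+\boldsymbol x''$, where $e_w$ is the error in predicting $x'_w$ from the earlier windows of $\boldsymbol x'$. The $e_w$ are independent, each with covariance at most $\eta^\varepsilon I$. Hence $\boldsymbol\zeta$ is a centered Gaussian with covariance at most $5\eta^\varepsilon I$.

In a bad window, Markov's inequality gives $|\zeta_w|^2+\ell\eta^\varepsilon>\gamma/M^2$. For small $\eta$, this implies $|\zeta_w|^2>\gamma/(2M^2)$. For any set $B$ of windows,

$$\mathbb E\exp\Big(\sum_{w\in B}\frac{|\zeta_w|^2}{20\eta^\varepsilon}\Big)\le2^{\ell|B|/2}.$$

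So all windows in $B$ are bad with probability at most $p^{|B|}$, where $p=2^{\ell/2}\exp\big(-\gamma\eta^{-\varepsilon}/(40M^2)\big)$.

Insert $1=\chi_w+(1-\chi_w)$ before each window and expand. Put $q=\eta^{1+\varepsilon/2}$. By (S13), the terms with at most $qW$ factors $1-\chi_w$ have total norm at most

$$e^{2\delta}\,(e/q)^{qW}\,e^{2\delta qW}\,e^{(8n\gamma+o(1))\delta W}=e^{2\delta}e^{(8n\gamma+o(1))\delta W}.$$

The factor $e^{2\delta}$ accounts for the leftover layers.

By (S4), the other terms sum to the expected output of the circuit with all its insertions, restricted to the event that more than $qW$ windows are bad. This output has norm at most $e^{2\delta(W+1)}$ pointwise. A union bound shows that the sum has norm at most $e^{2\delta(W+1)}(ep/q)^{qW}$. This is at most $1$ for small $\eta$, because $q\ln(q/(ep))$ has order $\eta^{1-\varepsilon/2}\gg\delta$.

Now fix $\eta$ small enough. For all large $D$ in the subsequence,

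$$\|F(z)\|_2\le e^{9n\gamma\delta W}\qquad\text{for }|z|\le e^\delta.\tag{S14}$$

### 6) Conclusion

**The case $m=0$.** Each $\mathcal P_w$ depolarizes every qubit, so $F(z)-\mathbb 1=z^{W'}(F(1)-\mathbb 1)$. This matrix is the traceless part of $F(z)$. Taking $z=e^\delta$ and $\gamma=\varepsilon/(72n)$ in (S14) gives $\|F(1)-\mathbb 1\|_2\le e^{-\varepsilon\delta W/8}$. Averaging over $\boldsymbol y$ and using (S10),

$$\|\bar\rho-\mathbb 1\|_2\le e^{-\varepsilon\delta W/8}+e^{-\varepsilon^2W/(128M^2)}.$$

This is exponentially small in $D$.

**General $m$.** Apply Hadamard's three-circles theorem between $|z|=1$ and $|z|=e^\delta$. It gives $\|F(z)\|_2\le|z|^{9n\gamma W}$ on that annulus. For large $D$, we thus have $\|F(z)\|_2\le e$ whenever $|z|\le1+1/(9n\gamma W)$. Cauchy's estimate then gives $\|F'(z)\|_2\le9en\gamma W$ on $[0,1]$. With $r=1/(\sqrt\gamma\,W)$, we obtain

$$\|F(1)-F(1-r)\|_2\le9en\sqrt\gamma.$$

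At $z=1-r$, each insertion is the channel that applies $\mathcal P_w$ with probability $r$ and otherwise does nothing. The probability that no $\mathcal P_w$ is applied is at most $e^{-\varepsilon/(4\sqrt\gamma)}$. Once one has been applied, the state is at most $2^{m-n}I$, and the later unital channels preserve this bound. Therefore

$$\|F(1)\|_\infty\le2^{m-n}+e^{-\varepsilon/(4\sqrt\gamma)}+9en\sqrt\gamma.$$

Average over $\boldsymbol y$ using (S10), let $D\to\infty$ along the subsequence, and then let $\gamma\to0$. This gives $\limsup\|\bar\rho\|_\infty\le2^{m-n}$, that is, $\limsup D_\infty(\bar\rho\|\mathbb 1)\le m$. Since $D_1\le D_2\le D_\infty$, Theorem 3 follows. ∎
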